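# Nonlinear modal regression without stationarity or mixing: a sharp worst-case bound on the bandwidths at which normality fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ullah, Wang and Yao (2022) proved that the kernel estimator of a nonlinear modal regression is asymptotically normal for stationary α-mixing data. We drop both assumptions and let the regressors depend arbitrarily on the past. We assume that the error density given the past is smooth with mode zero, and we impose identification, local linearity and leverage conditions. The Gram matrix need not stabilize. It only has to lie, with probability approaching one, between a nonrandom matrix and $\kappa$ times that matrix, where $\kappa\to\infty$ at most polynomially. We show that the bounded Lipschitz distance of the studentized estimator from the standard normal law, averaged over any $m$ admissible bandwidths with ratios at least two, is at most $C\sqrt{(\log\kappa)/m}+o(1)$. For kernels maximal at zero and $\kappa\le n$, a two-parameter model with adaptive regressors attains this order. Hence, over a polynomial range of bandwidths, all but a vanishing fraction on the logarithmic scale give normality if $\kappa=n^{o(1)}$, whereas all can fail if $\kappa=n^c$. For stationary ergodic designs and for a unit root autoregression, no admissible bandwidth fails.

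**KEYWORDS**

adaptive design, bandwidth, martingale, modal regression, nonstationary data

## 1 | INTRODUCTION

Modal regression, which goes back to Lee (1989), describes the most likely value of a response given its covariates. For independent data, the limit theory of the kernel estimator is due to Kemp and Santos Silva (2012) and Yao and Li (2014) in linear models, and to Khardani and Yao (2017) in nonlinear models. For time series, Kemp et al. (2020) study linear vector autoregressive mode models, and Wang (2025) allows autoregressive errors.

Our starting point is Theorems 1 and 2 of Ullah et al. (2022), henceforth UWY. They assume a stationary α-mixing sample with a summability condition on the mixing coefficients. If $h\to0$ and $nh^5\to\infty$, some maximizer of the kernel objective has error $O_p\{(nh^3)^{-1/2}+h^2\}$. If also $nh^7=O(1)$, it is asymptotically normal.

These assumptions exclude trends, unit roots and most regressors chosen in response to earlier outcomes. Removing them is delicate even for least squares. The normal limit of Lai and Wei (1982) requires *stability*: after nonrandom scaling, the Gram matrix must converge to a constant. Without stability the limit can be non-normal, and remedies such as those of Deshpande et al. (2018) and Khamaru et al. (2021) alter the estimator. We know of no limit theory for the modal estimator without stability.

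The modal estimator has a feature that least squares lacks. Its score at bandwidth $h$ is carried by errors of size about $h$, so scores at well-separated bandwidths are nearly independent. Feedback distorts the studentized estimator through the realized information matrices. If these are predictable up to a factor $\kappa$, they can be described with $O(\log\kappa)$ bits, which is too little to distort many independent scores.

Under the conditions of Section 2.2, we obtain the following results for every global maximizer of the unmodified objective.

- The rate of UWY holds in the self-normalized norm, with a factor $\sqrt{\log\kappa}$ on the stochastic term (Theorem 1).
- The normal approximation is accurate outside $O(\log\kappa)$ octaves of bandwidths (Theorem 2 and Corollary 1).
- There are no exceptional bandwidths if the information is stable, or is asymptotically a continuous functional of a partial-sum process (Theorem 3).
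- The dependence on $\kappa$ in Theorems 1 and 2 cannot be improved in general (Theorem 4).

Several ingredients have precedents. The martingale structure of the kernel score is used by Dimitriadis et al. (2019). The Gaussian dependence of kernel estimators across bandwidths is studied by Armstrong and Kolesár (2018). Our averaging step is a finite-class version of the information-usage bound of Russo and Zou (2020), and our Gaussian comparison follows Bolthausen (1982). The independence argument behind Theorem 3 is familiar from Wang and Phillips (2009). The design in Theorem 4 is in the spirit of the least squares counterexamples of Lai and Wei (1982) and Lattimore (2023), but it must distort a whole range of scores at once.

Section 2 presents the model and the theorems. Section 3 verifies the conditions for several designs, and Section 4 concludes. Proofs are in the Appendix.

## 2 | NONLINEAR MODAL REGRESSION WITH ADAPTED REGRESSORS

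### 2.1 | Model and estimator

For each $n$, let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration and write $E_{t-1}=E(\cdot\mid\mathcal F_{t-1})$. The model is

$$Y_t=r(X_t,\beta_0)+\epsilon_t,\qquad t=1,\dots,n. \tag{1}$$

Here $X_t$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is $\mathcal F_t$-measurable with conditional density $q_t$ given $\mathcal F_{t-1}$. The parameter space $\Theta\subset\mathbb R^p$ is fixed, compact and convex, and $r(x,\cdot)$ is continuously differentiable on it. The law of the data may change with $n$.

With $K_h(y)=h^{-1}K(y/h)$, let $\hat\beta_h$ be any global maximizer over $\Theta$, measurable in the data and $h$, of

$$Q_n(\beta)=\frac1n\sum_{t=1}^nK_h\{Y_t-r(X_t,\beta)\}. \tag{2}$$

Bandwidths lie in a nonrandom interval $[h_-,h_+]$, which may be a single point.

### 2.2 | Asymptotic properties

We write $\|x\|_A^2=x^TAx$, use $\preceq$ for the semidefinite order, and abbreviate "with probability approaching one" to w.p.a.1. For $b\in\Theta-\beta_0$, put

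$$\Delta_t(b)=r(X_t,\beta_0+b)-r(X_t,\beta_0),\qquad g_t(b)=\nabla\Delta_t(b),\qquad g_t=g_t(0).$$

Define

$$G=\sum_tg_tg_t^T,\quad L=\sum_tq_t(0)g_tg_t^T,\quad J=-\sum_tq_t''(0)g_tg_t^T,\quad M=\sum_tq_t'''(0)g_t,$$

$$D(b)=\sum_t[q_t(0)-q_t\{\Delta_t(b)\}],\qquad \ell_t=g_t^TG^{-1}g_t.$$

Let $0<c_0\le1\le C_0$ be fixed constants.

**C1** $K$ is a fixed symmetric probability density with three continuous derivatives, and $|K^{(i)}(u)|\le C_0e^{-|u|}$ for $0\le i\le3$.

**C2** Almost surely, each $q_t$ is maximal at zero, $q_t(0)\ge c_0$, and $q_t$ has four continuous derivatives with $|q_t^{(i)}|\le C_0$ for $0\le i\le4$.

**C3** There are a nonrandom positive definite $\Gamma=\Gamma_n$ and a nonrandom $\kappa=\kappa_n\to\infty$ such that $\Gamma\preceq G\preceq\kappa\Gamma$ w.p.a.1. Moreover, $H:=\log\kappa=O(\log n)$.

**C4** There is a nonrandom $\eta\to0$ with $\{\log n/(nh_-)\}^{1/2}+h_+^2=o(\eta^2)$ such that the following hold w.p.a.1, where $\mathcal B=\{b:\|b\|_G^2\le n\eta^2\}$.

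- (a) $\beta_0+\mathcal B\subset\Theta$, and $\|g_t(b)\|\le n^{C_0}$ for all $t$ and $b$.
- (b) $D(b)\ge c_0\min(\|b\|_G^2,n\eta^2)$ for all $b\in\Theta-\beta_0$.
- (c) $\Omega_0:=\sum_t\sup_{b\in\mathcal B}\|g_t(b)-g_t\|_{G^{-1}}^2\le C_0$.

**C5** $nh_+^7=O(1)$ and $H^3\Omega\to0$ in probability, where $\Omega=\Omega_0+\sum_t\ell_t\min(1,\ell_t/h_-^5)$.

Condition C1 admits the Gaussian kernel and the compactly supported kernels of UWY. Condition C2 is a smooth version of their assumption that the error has mode zero given the past. They impose smoothness only on the density given $X_t$, so our conditions are not weaker in every respect.

Condition C3 replaces stationarity and mixing. We call the design *tight* if, for some nonrandom $\Gamma_0$, the eigenvalues of $\Gamma_0^{-1}G$ and their reciprocals are $O_p(1)$. In a tight design, $\kappa$ may diverge arbitrarily slowly.

Condition C4 expresses identification and local linearity. Condition C5 is the analogue of $nh^5\to\infty$. Indeed, the leverages $\ell_t$ sum to $p$, so $\Omega\ge(p/2)\min\{1,p/(2nh_-^5)\}$. Thus C5 forces $nh_-^5/H\to\infty$.

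**Theorem 1** *Under C1–C4, there is a constant $C$ such that, for every nonrandom sequence $h\in[h_-,h_+]$, w.p.a.1,*

$$\|\hat\beta_h-\beta_0\|_G\le C\big(H^{1/2}h^{-3/2}+n^{1/2}h^2\big).$$

In a tight design, the bound is therefore $O_p(h^{-3/2}+n^{1/2}h^2)$. When $G$ is of order $n$, this is the rate of UWY, obtained without requiring $nh^5\to\infty$.

Let $\mu_2=\int u^2K$, $\nu=\int K'^2$ and $V=J^{-1}LJ^{-1}$. Write $\operatorname{ch}(V)$ for the lower triangular Cholesky factor of $V$. The studentized estimator is

$$T_h=(h^3/\nu)^{1/2}\operatorname{ch}(V)^{-1}\Big(\hat\beta_h-\beta_0-\frac{\mu_2h^2}{2}J^{-1}M\Big), \tag{3}$$

with $T_h=0$ if $J$ or $L$ is not positive definite. Its first coordinate is the usual $t$-ratio, and $\|T_h\|^2$ is the Wald statistic. With $Z\sim N(0,I_p)$, define

$$d_n(h)=\sup\big\{|Ef(T_h)-Ef(Z)|:\ |f|\le1,\ f\text{ is 1-Lipschitz}\big\}.$$

Then $d_n(h)\to0$ is equivalent to $T_h\xrightarrow{d}N(0,I_p)$. Our main result is the following.

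**Theorem 2** *Under C1–C5, there are a constant $C_*$, depending only on $p$ and $K$, and a sequence $\varepsilon_n\to0$ with the following property. For all $m\ge1$ and all $h_1,\dots,h_m\in[h_-,h_+]$ with $h_{i+1}\ge2h_i$,*

$$\frac1m\sum_{i=1}^md_n(h_i)\le C_*\sqrt{\frac{\log\kappa}{m}}+\varepsilon_n. \tag{4}$$

One further condition removes the need to average.

**C6** There are nonrandom invertible matrices $B_n$, and martingale differences $v_t\in\mathbb R^d$ with fixed conditional covariance $\Sigma_v$ and $E_{t-1}\|v_t\|^3\le C_0$, such that

$$(B_nLB_n^T,\ B_nJB_n^T)=\Psi(U_n)+o_p(1),\qquad U_n(s)=n^{-1/2}\sum_{t\le ns}v_t.$$

Here $\Psi$ is a fixed continuous map on the Skorokhod space. For a Brownian motion $U$ with covariance $\Sigma_v$, both matrices in $\Psi(U)$ are almost surely positive definite.

Stability is the case in which $\Psi$ is constant. In general, $v_t$ may be a function of $\epsilon_t$.

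**Theorem 3** *Under C1–C6, $\sup_{h\in[h_-,h_+]}d_n(h)\to0$.*

**Remark 1** For stationary ergodic data, Theorem 3 gives the limit law of UWY with no mixing condition; see Proposition 2(a). Their matrix $J$ is the limit of our $-J/n$. Our calculation therefore gives the bias the opposite sign to that printed in their Theorem 2, as well as a factor $\mu_2$.

### 2.3 | Exceptional bandwidths and bandwidth choice

**Corollary 1** *Assume C1–C5.*

*(a) For fixed $\varepsilon>0$ and large $n$, the set $\{h\in[h_-,h_+]:d_n(h)>\varepsilon\}$ is covered by at most $4C_*^2\varepsilon^{-2}\log\kappa$ intervals of the form $[h/2,2h]$.*

*(b) Suppose $\log(h_+/h_-)/\log\kappa\to\infty$. If $\log h$ is drawn uniformly from $[\log h_-,\log h_+]$, independently of the data, then $T_h\xrightarrow{d}N(0,I_p)$.*

In a tight design, the number of intervals needed in (a) stays bounded. The next theorem shows that (4) has the correct order.

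**Theorem 4** *Let $K$ satisfy C1 and $K\le K(0)$. Let $n^{-a}\le h_-\le h_+\le n^{-1/7}$ with $a<1/5$, and let $\kappa\to\infty$ with $\kappa\le n$. Put $m=1+\lfloor\log_2(h_+/h_-)\rfloor$. There is a sequence of linear models with $p=2$, bounded regressors and independent $N(0,1)$ errors that satisfies C2–C5 with this $\kappa$, and for which*

$$\inf_{h\in[h_-,h_+]}d_n(h)\ge c_*\min\Big(1,\sqrt{\frac{\log\kappa}{m}}\Big)-o(1).$$

*The constant $c_*>0$ depends only on $K$. If $h_-=h_+=h$, then also $\|\hat\beta_h-\beta_0\|_G\ge cH^{1/2}h^{-3/2}$ w.p.a.1, for some $c>0$.*

**Remark 2** Take the range $[n^{-a},n^{-1/7}]$ with $1/7<a<1/5$. If $\kappa=n^{o(1)}$, a random bandwidth gives normality for every model satisfying C1–C5. If $\kappa=n^c$ with $0<c\le1$, there is such a model in which no bandwidth in the range gives normality.

For inference, the matrices $L$ and $J$ must be estimated. Let $\hat\epsilon_t$ and $\hat g_t$ be the residuals and gradients at $\hat\beta_h$. For a nonrandom pilot bandwidth $\tilde h$, put

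$$\hat L=\sum_tK_{\tilde h}(\hat\epsilon_t)\hat g_t\hat g_t^T,\qquad \hat J=-\sum_tK_{\tilde h}''(\hat\epsilon_t)\hat g_t\hat g_t^T.$$

Let $\hat T_h$ be (3) with these matrices and without the bias term. Let $\hat d_n(h)$ be its distance from $N(0,I_p)$.

**Proposition 1** *Assume C1–C5, $nh_+^7\to0$, $\tilde h\to0$ and $\tilde h^{-8}(\Omega+n^{-1/4})\to0$ in probability. Then $\hat d_n(h)\le3d_n(h)+o(1)$, uniformly in $h\in[h_-,h_+]$.*

## 3 | NONLINEAR MODAL REGRESSION FOR PARTICULAR DESIGNS

**Proposition 2** *Assume C1, C2 and $nh_+^7=O(1)$, and let $\beta_0$ be a fixed interior point of $\Theta$.*

*(a) Let $(X_t,q_t)$ be a fixed stationary ergodic sequence with $E\sup_b\|g_t(b)\|^2<\infty$. Suppose that $-E\{q_t''(0)g_tg_t^T\}$ is positive definite and $ED(b)>0$ for all $b\ne0$. If $nh_-^5\to\infty$, then C3–C6 hold for a sufficiently slowly growing $\kappa$.*

*In (b) and (c), assume also that $h_-\ge n^{-a}$ with $a<1/5$, and that $q_t(0)-q_t(y)\ge c_0\min(y^2,1)$ for all $y$.*

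*(b) Let $\nabla_\beta r$ be bounded and Lipschitz in $\beta$, uniformly in $x$. Suppose that, w.p.a.1,*

$$n^{-1}\sum_t\Delta_t(b)^2\ge\lambda\|b\|^2\quad\text{for all }b,$$

*where $\lambda\to0$ is nonrandom and $\lambda=n^{-o(1)}$. Then C3–C5 hold with $\kappa=C/\lambda$.*

*(c) Let $r(x,\beta)=x^T\beta$ and assume C3. Suppose that, w.p.a.1, $\max_t\|X_t\|\le n^{C_0}$, $G\succeq n^{4/5}I$ and $\max_t\ell_t\le n^{-1+o(1)}$. Then C4 and C5 hold.*

Part (b) asks only that the regressors be persistently exciting. For example, it covers an experiment with $p$ treatments allocated by any adaptive rule that uses each treatment at least $n^{1-o(1)}$ times. In (b) and (c), $\Omega$ is polynomially small, so $\tilde h=1/\log n$ satisfies the pilot conditions of Proposition 1.

As an example of Theorem 3, consider $Y_t=Y_{t-1}+\alpha_0+\epsilon_t$ with $Y_0=0$. Let the errors be i.i.d. with a finite third absolute moment, and let the error density and bandwidths be as in (c). Take $\alpha_0=-E\epsilon_t$, so that there is no drift, and fit the model with $X_t=(Y_{t-1},1)^T$.

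With $v_t=\alpha_0+\epsilon_t$ and $B_n=\operatorname{diag}(n^{-1},n^{-1/2})$, we have

$$B_nGB_n=\int_0^1(U_n,1)^T(U_n,1)\,ds.$$

Both $L$ and $J$ are constant multiples of $G$, so C6 holds. The design is tight, the smallest eigenvalue of $G$ is of order at least $n$, and $\max_t\ell_t=O_p(1/n)$. Hence (c) applies.

Since $M$ is a multiple of the second column of $G$, the bias affects only the intercept. The autoregressive root is thus estimated at rate $nh^{3/2}$. Its $t$-ratio is asymptotically $N(0,1)$, in contrast to the Dickey–Fuller limit for least squares.

## 4 | CONCLUDING REMARKS

Under C1–C5, the normal limit of the modal estimator survives the loss of stationarity, mixing and stability outside $O(\log\kappa)$ octaves of bandwidths. This order is sharp in the worst case.

The results have limitations. The worst-case error under a random bandwidth decreases only logarithmically, and bandwidths selected from the data are not covered. Condition C2 requires the modal model to be correctly specified given the whole past. We have not verified the conditions for the epidemic model of UWY, whose trend has an unknown exponent.

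## APPENDIX | PROOFS

### A.1 | Preliminaries

Throughout, $h$ is an arbitrary nonrandom sequence in $[h_-,h_+]$, so the probability bounds are uniform in $h$. The constants $c$ and $C$ do not depend on $n$, $h$, or the cells and mesh introduced below.

Put $\psi_h(y)=-h^{-1/2}K'(y/h)$. A change of variables and C1–C2 give

$$E_{t-1}\psi_h(\epsilon_t-y)^2\le C,\qquad E_{t-1}\{\psi_h(\epsilon_t-y)-\psi_h(\epsilon_t)\}^2\le Cy^2/h^2. \tag{A1}$$

Moreover, $|q_t(y)-q_t(0)|\le C|y|$ and $\int|\psi_h|\le C\sqrt h$. Hence, for $h,h'\le h_+$,

$$\operatorname{Cov}_{t-1}\{\psi_h(\epsilon_t),\psi_{h'}(\epsilon_t)\}=q_t(0)\int\psi_h\psi_{h'}+O(h_+). \tag{A2}$$

For $\bar q_t(y)=E_{t-1}K_h(\epsilon_t-y)=\int K(v)q_t(y+hv)\,dv$, Taylor's theorem gives

$$|\bar q_t^{(i)}-q_t^{(i)}|\le Ch^2\quad(i=0,1,2),\qquad \bar q_t'(0)=\tfrac12\mu_2h^2q_t'''(0)+O(h^3). \tag{A3}$$

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $\tau$ and their conditional variances sum to at most $\sigma^2$, then their sum exceeds $\sigma\sqrt{2x}+\tau x$ in absolute value with probability at most $2e^{-x}$.

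**Lemma 1** *Let $y_t(u)$ be martingale differences indexed by a ball in $\mathbb R^p$ with centre $0$ and radius at most $\rho$. Suppose that $y_t(0)=0$ and*

$$\sum_tE_{t-1}\{y_t(u)-y_t(v)\}^2\le\sigma^2\|u-v\|^2,\qquad |y_t(u)-y_t(v)|\le\tau\|u-v\|^{1/2}.$$

*Then, for $x\ge1$,*

$$P\Big\{\sup_u\Big|\sum_ty_t(u)\Big|>C(\sigma\rho\sqrt x+\tau\sqrt\rho\,x)\Big\}\le Ce^{-x}.$$

*Proof.* Take $2^{-k}\rho$-nets with at most $(3\cdot2^k)^p$ points, starting from $\{0\}$. Link each point to a nearest point of the preceding net. Apply Freedman's inequality to the links of level $k$, with $x+pk$ in place of $x$. Summing the bounds and the failure probabilities over $k$ proves the claim. ∎

**Cells.** Let $\mathcal G$ be the event on which the statements in C3 and C4 hold. When C5 is assumed, choose a nonrandom $\omega$ with $H^3\omega^2\to0$ and $P(\Omega\le\omega^2)\to1$, and add $\Omega\le\omega^2$ to the definition of $\mathcal G$. In either case $P(\mathcal G)\to1$.

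Expanding C4(b) at $b=0$ gives $J\succeq2c_0G$. Thus, on $\mathcal G$, both $L$ and $J$ lie between $c_0G$ and $C_0G$.

Fix $\delta\in(0,1]$. A *system of cells of mesh $\delta$* consists of at most $\kappa^{2p(p+1)}$ disjoint nonempty events $\mathcal E_j\subset\mathcal G$, together with nonrandom matrices $\Lambda_j$ and $J_j$, such that

$$L\preceq\Lambda_j\preceq(1+\delta)L,\qquad J\preceq J_j\preceq(1+\delta)J\qquad\text{on }\mathcal E_j. \tag{A4}$$

For large $n$, there is such a system with union $\mathcal G$. Indeed, $\Gamma^{-1/2}L\Gamma^{-1/2}$ lies in the set $\{c_0I\preceq A\preceq C_0\kappa I\}$. This set has a $(c_0\delta/2)$-net, in operator norm, with at most $(C\kappa/\delta)^{p(p+1)/2}$ points. Add $(c_0\delta/2)I$ to each point, transform back, and do the same for $J$.

Put $x_*=3p(p+1)H$. A bound that fails with probability $Ce^{-x_*}$ for each $j$ then holds for all $j$ simultaneously w.p.a.1.

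**Local coordinates.** For cell $j$, write $b=h^{-3/2}\Lambda_j^{-1/2}u$ and define

$$\mathcal B_j=\{b:\|b\|_{\Lambda_j}^2\le c_0n\eta^2\},\qquad a_t=\Lambda_j^{-1/2}g_t,\qquad w_t=\sup_{b\in\mathcal B_j}\|\Lambda_j^{-1/2}\{g_t(b)-g_t\}\|.$$

On $\mathcal E_j$, we have $\mathcal B_j\subset\mathcal B$, $\|a_t\|^2\le\ell_t/c_0$ and $\sum_tw_t^2\le\Omega_0/c_0$. In particular, the nonrandom set $\beta_0+\mathcal B_j$ lies in $\Theta$. For $b\in\mathcal B_j$,

$$|h^{3/2}\Delta_t(b)-a_t^Tu|\le w_t\|u\|. \tag{A5}$$

Let $\chi_t$ be the indicator that

$$\sum_{s\le t}q_s(0)a_sa_s^T\preceq I,\qquad\sum_{s\le t}w_s^2\le C_0/c_0,$$

and, when C5 is assumed, that also

$$\sum_{s\le t}\big\{w_s^2+\|a_s\|^2\min(1,\|a_s\|^2/h_-^5)\big\}\le\omega^2/c_0^2. \tag{A6}$$

The variables $a_t$, $w_t$ and $\chi_t$ are $\mathcal F_{t-1}$-measurable. Every $\chi_t$ equals one on $\mathcal E_j$, and $\sum_t\chi_t(\|a_t\|+w_t)^2\le C$ always.

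Let $k_t(b)=K_h\{\epsilon_t-\Delta_t(b)\}-K_h(\epsilon_t)$, and define

$$\mathbb Q(b)=\sum_tk_t(b),\qquad A(b)=\sum_tE_{t-1}k_t(b),\qquad W_j(u)=h^3\sum_t\chi_t(1-E_{t-1})k_t(b).$$

On $\mathcal E_j$, we have $h^3\mathbb Q=h^3A+W_j$. Also,

$$\nabla_u\{h^3k_t(b)\}=\psi_h\{\epsilon_t-\Delta_t(b)\}\Lambda_j^{-1/2}g_t(b). \tag{A7}$$

The increments of each summand of $W_j$ are at most $C\min(h^{-1/2}\|u-v\|,h^2)\le Ch^{3/4}\|u-v\|^{1/2}$. By (A1) and (A7), Lemma 1 applies to $W_j$ with $\sigma=C$ and $\tau=Ch^{3/4}$.

### A.2 | Proof of Theorem 1

Write $\hat b=\hat\beta_h-\beta_0$, so that $\mathbb Q(\hat b)\ge0$.

*Localization.* The martingale $\mathbb Q(b)-A(b)$ has increments at most $C/h$ and conditional variance at most $Cn/h$. On $\mathcal G$, it is Lipschitz in $b$ with constant $Cn^{3+C_0}$. Freedman's inequality on a net of mesh $n^{-3-C_0}$ gives

$$\sup_b|\mathbb Q-A|=O_p\{(n\log n/h)^{1/2}\}=o_p(n\eta^2).$$

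By (A3), $|A+D|\le Cnh^2=o(n\eta^2)$. Hence $D(\hat b)=o_p(n\eta^2)$, and C4(b) gives $\|\hat b\|_G^2=o_p(n\eta^2)$. So, w.p.a.1, $\hat b\in\mathcal B_j$ for the realized cell.

*Rate.* Use cells of mesh one that cover $\mathcal G$. By (A3), $A(b)\le-D(b)+Ch^2\sum_t|\Delta_t(b)|$. On $\mathcal E_j$, for $b\in\mathcal B_j$, C4(b) and (A5) therefore give

$$h^3A(b)\le-c\|u\|^2+C(nh^7)^{1/2}\|u\|.$$

Put $\rho_0=H^{1/2}+(nh^7)^{1/2}$. Then $h^{3/4}H\le\rho_0^{3/2}$ for large $n$. This is immediate if $h^3H\le1$, and otherwise $\rho_0^2\ge nH^{-7/3}\ge H^{4/3}$.

Apply Lemma 1 with $\rho=2^k\rho_0$ and $x=x_*+k$. W.p.a.1, for all $j$ and all $k\ge1$, we obtain $|W_j(u)|\le Ck2^k\rho_0^2$ whenever $\|u\|\le2^k\rho_0$. On the shell $2^{k-1}\rho_0<\|u\|\le2^k\rho_0$, it follows that

$$h^3\mathbb Q\le\rho_0^2(-c4^{k-1}+Ck2^k).$$

This is negative for all $k$ beyond a constant. Thus $\hat u=h^{3/2}\Lambda_j^{1/2}\hat b$ satisfies $\|\hat u\|\le C\rho_0$, which proves the theorem. ∎

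### A.3 | Linearization

From now on, assume C5. Define

$$\bar a_t=a_t1\{\|a_t\|^2\le h_-^5\},\qquad S_j(h)=\sum_t\chi_t\bar a_t(1-E_{t-1})\psi_h(\epsilon_t).$$

**Lemma 2** *For any system of cells, on $\mathcal E_j$,*

$$T_h=\nu^{-1/2}P_jS_j(h)+\mathrm{rem}_h,\qquad P_j=\operatorname{ch}(V)^{-1}J^{-1}\Lambda_j^{1/2}.$$

*Here $\mathrm{rem}_h$, defined as zero outside the cells, is $o_p(1)$. If $\delta$ is below a constant, there are nonrandom orthogonal matrices $O_j$ with $\|P_j-O_j\|\le C\delta$ on $\mathcal E_j$.*

*Proof.* Put

$$\tilde J=\Lambda_j^{-1/2}J\Lambda_j^{-1/2},\qquad \tilde L=\Lambda_j^{-1/2}L\Lambda_j^{-1/2},\qquad \tilde M=\tfrac12\mu_2h^{7/2}\Lambda_j^{-1/2}M.$$

On $\mathcal E_j$, the eigenvalues of $\tilde J$ and $\tilde L$ lie in $[c,C]$, and $\|\tilde M\|\le C(nh^7)^{1/2}\le C$. Freedman's inequality gives $\max_j\|S_j(h)\|\le C\sqrt H$ w.p.a.1.

Together with Theorem 1, this shows that both $\hat u$ and $u^*=\tilde J^{-1}\{S_j(h)+\tilde M\}$ lie w.p.a.1 in a ball of radius $\rho=C\sqrt H$. This ball lies within $\mathcal B_j$, because $H/(nh^3)=o(h^2)=o(\eta^2)$. We expand the objective on it.

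*Martingale part.* Consider $W_j(u)-u^TS_j(h)$. By (A7), its $t$th summand before centring has gradient

$$\chi_t\psi_h(\epsilon_t-\Delta_t)\{\Lambda_j^{-1/2}g_t(b)-\bar a_t\}+\chi_t\{\psi_h(\epsilon_t-\Delta_t)-\psi_h(\epsilon_t)\}\bar a_t.$$

By (A1) and (A5), the conditional second moment of this gradient is at most

$$C\chi_t\big\{w_t^2+\|a_t-\bar a_t\|^2+\rho^2(\|\bar a_t\|^4/h_-^5+w_t^2)\big\}.$$

By (A6), these bounds sum to at most $C\rho^2\omega^2$. The linear term has increments at most $Ch^2\|u-v\|$. So Lemma 1 applies with $\sigma=C\rho\omega$, $\tau=Ch^{3/4}\sqrt\rho$ and $x=x_*$. It gives, w.p.a.1,

$$\max_j\sup_{\|u\|\le\rho}|W_j(u)-u^TS_j(h)|\le CH^{3/2}(\omega+h^{3/4})\to0.$$

*Drift.* If $\max(\|a_t\|,w_t)^2\le h_-^5$, then $|\Delta_t|\le2h\rho$ by (A5). The other indices are controlled by (A6). Thus, on $\mathcal E_j$,

$$\sum_t(\|a_t\|+w_t)^2\min(1,|\Delta_t|)\le C(h\rho+\omega^2). \tag{A8}$$

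By (A3),

$$\bar q_t(y)-\bar q_t(0)=\{\tfrac12\mu_2h^2q_t'''(0)+O(h^3)\}y+\tfrac12q_t''(0)y^2+O\big[y^2\{h^2+\min(1,|y|)\}\big].$$

Substitute $y=\Delta_t$, and use (A5), (A8) and the Cauchy–Schwarz inequality. This gives

$$\big|h^3A(b)-u^T\tilde M+\tfrac12u^T\tilde Ju\big|\le C\{\rho(h+\omega)+\rho^2(\omega+h\rho)\}\to0.$$

Therefore $h^3\mathbb Q$ is uniformly within $o_p(1)$ of a quadratic with maximizer $u^*$ and curvature at least $c$. It follows that $\hat u-u^*=o_p(1)$. Since $\|\operatorname{ch}(V)^{-1}\Lambda_j^{-1/2}\|^2=\|\tilde J\tilde L^{-1}\tilde J\|\le C$, the stated expansion follows.

*Orthogonal approximation.* Put $V_j=J_j^{-1}\Lambda_jJ_j^{-1}$ and $O_j=\operatorname{ch}(V_j)^{-1}J_j^{-1}\Lambda_j^{1/2}$, which is orthogonal. By (A4),

$$F:=\operatorname{ch}(V_j)^{-1}J^{-1}\Lambda_j^{1/2}=O_j(\Lambda_j^{-1/2}J_j\Lambda_j^{-1/2})\tilde J^{-1}=O_j+O(\delta).$$

The matrix $F\tilde LF^T=I+O(\delta)$ has Cholesky factor $\operatorname{ch}(V_j)^{-1}\operatorname{ch}(V)$. The Cholesky map is smooth near $I$, so this factor is $I+O(\delta)$. Its inverse times $F$ equals $P_j$. ∎

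### A.4 | Proof of Theorem 2 and Corollary 1

Since $d_n\le2$, we may assume $m\ge H$. By C5, $m\le\log n$ for large $n$.

Let $R$ be the correlation matrix with entries $R_{ik}=\nu^{-1}\int\psi_{h_i}\psi_{h_k}$. Bounding one factor by its supremum and integrating the other gives $|R_{ik}|\le C2^{-|i-k|/2}$. Hence $\|R\|$ is bounded by a constant depending only on $K$.

Let $\xi=(\xi_1,\dots,\xi_m)\sim N(0,R\otimes I_p)$ be independent of the data. We add to each stopped score the variance that it lacks:

$$\Sigma_{j,t}=I-\sum_{s\le t}\chi_sq_s(0)\bar a_s\bar a_s^T\succeq0,\qquad Z_{j,i}=\nu^{-1/2}S_j(h_i)+\Sigma_{j,n}^{1/2}\xi_i.$$

Write $Z_j=(Z_{j,1},\dots,Z_{j,m})$. On $\mathcal E_j$, (A4) and (A6) give $\Sigma_{j,n}\preceq2\delta I$ for large $n$. By Lemma 2, on $\mathcal E_j$,

$$\|T_{h_i}-O_jZ_{j,i}\|\le C\delta\|Z_{j,i}\|+C\sqrt\delta\,\|\xi_i\|+\|\mathrm{rem}_{h_i}\|. \tag{A9}$$

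**Lemma 3** *If $F\in C^3(\mathbb R^{pm})$ is bounded and its partial derivatives of orders one to three are bounded by $B$, then $|EF(Z_j)-EF(\xi)|\le CBm^3h_+$.*

*Proof.* Let $y_t\in\mathbb R^{pm}$ be the summands of $\{\nu^{-1/2}S_j(h_i)\}_{i\le m}$, and let $s_t$ be their partial sums. Let $F_t$ be the convolution of $F$ with $N(0,R\otimes\Sigma_{j,t})$. This function is $\mathcal F_{t-1}$-measurable and obeys the same derivative bounds. Moreover,

$$EF(Z_j)-EF(\xi)=\sum_tE\{F_t(s_{t-1}+y_t)-F_{t-1}(s_{t-1})\}.$$

Here $F_{t-1}$ is the convolution of $F_t$ with the centred normal law of covariance $R\otimes\{\chi_tq_t(0)\bar a_t\bar a_t^T\}$.

Condition on $\mathcal F_{t-1}$ and expand $F_t$ at $s_{t-1}$ in both terms. The first moments vanish. By (A2), the second moments differ entrywise by $O(h_+\chi_t\|\bar a_t\|^2)$. The coordinates of $y_t$ are bounded by $Ch_-^2$, so all third absolute moments, including the Gaussian ones, are $O(h_-^2\chi_t\|\bar a_t\|^2)$. Now sum over coordinates and use $\sum_t\chi_t\|\bar a_t\|^2\le C$. ∎

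Take cells of small fixed mesh $\delta$ that cover $\mathcal G$. Choose 1-Lipschitz functions $f_i$ with $|f_i|\le1$ and $Ef_i(T_{h_i})-Ef_i(Z)\ge d_n(h_i)-\delta$.

Convolve the function $z\mapsto f_i(O_jz)+\min(2,C\delta\|z\|)$ with $N(0,\delta^2I)$, and subtract its mean under $N(0,I)$. Call the result $\phi_{j,i}$. It is 2-Lipschitz and bounded by 4, and its derivatives up to order three are bounded by a constant $C_\delta$.

By (A9) and the rotation invariance of $Z$, on $\mathcal E_j$,

$$f_i(T_{h_i})-Ef_i(Z)\le\phi_{j,i}(Z_{j,i})+C\sqrt\delta(1+\|\xi_i\|)+\min(2,\|\mathrm{rem}_{h_i}\|).$$

With $\Phi_j(z)=\sum_i\phi_{j,i}(z_i)$, we conclude that

$$\frac1m\sum_id_n(h_i)\le\frac1mE\max_j\Phi_j(Z_j)^++C\sqrt\delta+o(1). \tag{A10}$$

A centred $\varrho$-Lipschitz function of a standard Gaussian vector has moment generating function at most $e^{\lambda^2\varrho^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Hence $Ee^{\lambda\Phi_j(\xi)}\le\exp(2\lambda^2m\|R\|)$.

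Take $\lambda=\sqrt{H/m}/40$. Since $H\le m\le\log n$, we have $e^{4\lambda m}\le n^{1/10}$. Lemma 3, applied to $F=e^{\lambda\Phi_j}$, gives

$$Ee^{\lambda\Phi_j(Z_j)}\le\kappa^{\|R\|}+C_\delta' n^{1/10}(\log n)^3n^{-1/7}\le\kappa^{\|R\|}+1$$

for large $n$. By Jensen's inequality,

$$E\max_j\Phi_j(Z_j)^+\le\lambda^{-1}\log\big\{1+\kappa^{2p(p+1)}(\kappa^{\|R\|}+1)\big\}\le C_*\sqrt{Hm},$$

where $C_*\ge2$ depends only on $p$ and $K$. All estimates are uniform in $m$ and the $h_i$. Insert this bound in (A10), and let $n\to\infty$ and then $\delta\to0$. This proves (4).

For Corollary 1(a), take a maximal subset of $\{h:d_n(h)>\varepsilon\}$ whose ratios are at least two. The intervals $[h/2,2h]$ around its $m$ points cover the set. Once $\varepsilon_n\le\varepsilon/2$, (4) gives $m\le4C_*^2H/\varepsilon^2$. Part (b) follows because each interval has logarithmic length $\log4$. ∎

### A.5 | Proof of Theorem 3

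Fix a small $\delta$. Choose finitely many disjoint continuity sets $\mathcal C_j$ of the law of $\Psi(U)$, each of positive probability and with total probability at least $1-\delta$. Take them so small that each admits a pair $(\Lambda_j^0,J_j^0)$ that lies, componentwise, between $A$ and $(1+\delta)A$ for every pair $A\in\mathcal C_j$.

Define

$$\mathcal E_j=\mathcal G\cap\{(B_nLB_n^T,B_nJB_n^T)\in\mathcal C_j\},\qquad \Lambda_j=B_n^{-1}\Lambda_j^0B_n^{-T},\qquad J_j=B_n^{-1}J_j^0B_n^{-T}.$$

These form a system of cells. Construct $Z_j$ as in Section A.4, with $m=1$. Writing $\xi$ as a normalized sum of $n$ independent normal vectors makes $Z_j$ a martingale sum with $2n$ terms.

By (A2), its conditional covariance is $I+O(h_+)$. By Hölder's inequality, its conditional cross-covariance with $U_n(s)$ has norm at most

$$Cn^{-1/2}\sum_t\chi_t\|\bar a_t\|\,\{E_{t-1}|\psi_h(\epsilon_t)|^{3/2}\}^{2/3}\le Ch^{1/6}\to0.$$

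The conditional Lindeberg condition holds for both $Z_j$ and $U_n$. A martingale array that satisfies this condition, and whose conditional variance converges in probability to a constant, is asymptotically normal (Hall & Heyde, 1980, Corollary 3.1). The functional version of that theorem gives $U_n\xrightarrow{d}U$. Hence $(Z_j,U_n)\xrightarrow{d}(Z,U)$, with $Z$ and $U$ independent.

It follows that $P(\mathcal E_j)\to P\{\Psi(U)\in\mathcal C_j\}$, and that $Z_j$ converges to $N(0,I)$ conditionally on $\mathcal E_j$. The class of test functions defining $d_n$ is invariant under orthogonal maps. Summing (A9) over the finitely many cells therefore gives $\limsup_nd_n(h)\le C\sqrt\delta$. Both $\delta$ and the sequence $h$ were arbitrary. ∎

### A.6 | Proof of Theorem 4

Let $\varphi$ be the standard normal density, and take $\beta_0=0$ with $\Theta$ the unit ball. Notation introduced below is local to this proof.

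*A function correlated with every score.* For a constant $A\ge2$, put

$$\zeta(y)=\sigma^{-1}\operatorname{sgn}(y)|y|^{-1/2}1\{h_-/A\le|y|\le Ah_+\},$$

where $\sigma$ is chosen so that $E\zeta(\epsilon_t)^2=1$. Then $\sigma^2\asymp m$, and

$$E\psi_h(\epsilon_t)\zeta(\epsilon_t)=\frac2\sigma\int_{h_-/(Ah)}^{Ah_+/h}\{-K'(u)\}u^{-1/2}\varphi(hu)\,du.$$

The range of integration contains $[1/A,A]$, and $\varphi(hu)\to\varphi(0)$ uniformly on that range. Furthermore,

$$\int_0^\infty\{-K'(u)\}u^{-1/2}\,du=\frac12\int_0^\infty\{K(0)-K(u)\}u^{-3/2}\,du>0,$$

and the integrals converge absolutely. For a large $A$ depending only on $K$, we thus have $E\psi_h\zeta\asymp m^{-1/2}$, uniformly in $h\in[h_-,h_+]$.

*The design.* Let $k=\lfloor H/8\rfloor$ and $N=\lfloor n/k\rfloor$. Divide the first $kN$ times into $k$ consecutive blocks of length $N$. For block $i$, put

$$\bar\zeta_i=N^{-1/2}\sum_{t\in\text{block }i}\zeta(\epsilon_t),\qquad s_i=\sin\bar\zeta_i,\qquad x_i=\sum_{l<i}2^{-l}s_l.$$

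Set $X_t=2^{i-k}(-x_i,1)^T$ in block $i$, and $X_t=0$ for $t>kN$. These regressors are bounded and depend only on earlier errors.

Let $\mathbf X$ be the $k\times2$ matrix with rows $2^i(-x_i,1)$, and let $\gamma=(2^i)_{i\le k}$ be its second column. Its first column is $v-x_{k+1}\gamma$, where

$$v_i=\sum_{l=i}^k2^{i-l}s_l=s_i+v_{i+1}/2,\qquad |v_i|\le2.$$

Let $v^\perp$ be the residual of $v$ after projection on $\gamma$. Then $\|v-v^\perp\|\le4$.

The $s_i$ are i.i.d. and symmetric. Since $\sup\zeta^2/N\le C/(Nh_-)\to0$, we have $\bar\zeta_1\xrightarrow{d}N(0,1)$. So $Es_1^2\to\tau^2:=(1-e^{-2})/2$. Also, $\operatorname{Cov}(v_i^2,v_l^2)=O(2^{-|i-l|})$. Therefore $\|v\|^2/k$ and $\|v^\perp\|^2/k$ converge in probability to $4\tau^2/3$.

The matrix $\mathbf X^T\mathbf X$ has determinant $\|\gamma\|^2\|v^\perp\|^2$ and trace at most $2\|\gamma\|^2\le3\cdot4^k\le\kappa$. Its eigenvalues thus lie in $[1,\kappa]$ w.p.a.1. Since $G=N4^{-k}\mathbf X^T\mathbf X$, C3 holds with $\Gamma=N4^{-k}I\succeq n^{4/5}I$. Each nonzero design point is repeated $N$ times, so $\ell_t\le1/N$. Proposition 2(c) now gives C4 and C5.

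*The $t$-ratio.* Here $L=J=\varphi(0)G$ and $M=0$. In Lemma 2, $\bar a_t=a_t$ on every cell for large $n$, and $E\psi_h(\epsilon_t)=0$. Partitioned regression then shows that the first coordinate of $T_h$ is

$$T_{h,1}=\frac{z^Tv^\perp}{\|v^\perp\|}+o_p(1),\qquad z_i=\{N\nu\varphi(0)\}^{-1/2}\sum_{t\in\text{block }i}\psi_h(\epsilon_t).$$

The pairs $(s_i,z_i)$ are i.i.d. and symmetric, with $Ez_i^2\to1$ and $Ez_i^4=O(1)$. Independence within a block gives

$$\mu:=Es_1z_1=\Big\{\frac N{\nu\varphi(0)}\Big\}^{1/2}E\Big\{\psi_h\sin\frac\zeta{\sqrt N}\Big\}\Big\{E\cos\frac\zeta{\sqrt N}\Big\}^{N-1}\asymp m^{-1/2}.$$

For the last step, the final factor tends to $e^{-1/2}$, and $\sqrt NE\{\psi_h\sin(\zeta/\sqrt N)\}=E\psi_h\zeta+O\{1/(Nh_-)\}$.

The variables $y_i=v_iz_i-\mu$ are martingale differences in reverse order and have bounded fourth moments. Also, $z^T(v-v^\perp)=O_p(1)$. With $\theta_n=\mu\sqrt{3k}/(2\tau)\asymp\sqrt{H/m}$, we obtain

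$$T_{h,1}=\{1+o_p(1)\}\Big\{\theta_n+(4\tau^2k/3)^{-1/2}\sum_iy_i\Big\}+o_p(1).$$

Take any bandwidth sequence, and pass to a subsequence along which $\theta_n\to\theta\in[0,\infty]$.

If $\theta=\infty$, then $T_{h,1}/\theta_n\to1$ in probability. This case occurs when $m=1$. Since $\|T_h\|^2=\varphi(0)h^3\|\hat b\|_G^2/\nu$, it proves the last assertion of the theorem.

If $\theta<\infty$, then $\mu\to0$ and $m\to\infty$. So $(\bar\zeta_1,z_1)$ converges to a pair of independent standard normal variables, and $Es_1^2z_1^2\to\tau^2$. By symmetry, $Es_1z_1^2=0$. The conditional variance of $y_i$ is therefore

$$Es_1^2z_1^2-\mu^2+v_{i+1}^2Ez_1^2/4,$$

and its average over $i$ tends to $4\tau^2/3$ in probability. The martingale central limit theorem gives $T_{h,1}\xrightarrow{d}N(\theta,1)$.

In both cases, the test function $f(x)=\max\{-1,\min(1,x_1)\}$ yields $\liminf_nd_n(h)\ge c\min(1,\theta)$. This holds along every such subsequence, which proves the theorem. ∎

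### A.7 | Proofs of the propositions

*Proof of Proposition 1.* Choose $\omega$ so that also $\tilde h^{-4}\omega\to0$. Let $k$ be either $K_{\tilde h}$ or $K_{\tilde h}''$. Its supremum and Lipschitz constant are at most $C\tilde h^{-4}$. On the realized cell, consider

$$\Lambda_j^{-1/2}\sum_tk(\hat\epsilon_t)\hat g_t\hat g_t^T\,\Lambda_j^{-1/2}.$$

Replace $\Lambda_j^{-1/2}\hat g_t$ by $\bar a_t$, and $\hat\epsilon_t$ by $\epsilon_t$. By (A6) and (A8), the change is at most $C\tilde h^{-4}(\omega+h\sqrt H)$ w.p.a.1.

Next replace $k(\epsilon_t)$ by its conditional mean. Freedman's inequality with $x=x_*$ bounds this change by $C\tilde h^{-4}h^{5/2}H$, simultaneously over the cells. Both changes tend to zero. The conditional mean is $q_t(0)+O(\tilde h^2)$ or $q_t''(0)+O(\tilde h^2)$, respectively.

Thus $\Lambda_j^{-1/2}(\hat L-L)\Lambda_j^{-1/2}=o_p(1)$, and likewise for $\hat J$. The Cholesky argument of Lemma 2, together with $\|\tilde M\|\to0$, gives $\hat T_h=\{I+o_p(1)\}\{T_h+o_p(1)\}$. For every fixed $x>0$, it follows that

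$$\hat d_n(h)\le d_n(h)+2P(\|T_h\|>x+1)+o(1)\le3d_n(h)+2P(\|Z\|>x)+o(1).$$

Let $x\to\infty$. ∎

*Proof of Proposition 2.* Take $\eta=n^{-1/8}$, which satisfies the rate requirement in C4. We decrease $c_0$ where necessary.

(a) By the ergodic theorem, $G/n$, $L/n$ and $J/n$ have positive definite limits. This gives C6, and C3 for any slowly diverging $\kappa$. Also, $\mathcal B\subset\{\|b\|\le C\eta\}$ w.p.a.1, and $\max_t\sup_b\|g_t(b)\|=o_p(\sqrt n)$. This gives C4(a).

Write $D(b)=\sum_tb^TA_t(b)b$, where

$$A_t(b)=-\int_0^1(1-s)q_t''\{s\Delta_t(b)\}\,ds\;\tilde g_t\tilde g_t^T,\qquad \tilde g_t=\int_0^1g_t(sb)\,ds.$$

The function $A_t$ is continuous and has an integrable envelope. Its averages therefore converge uniformly to $EA_t$. The ratio $b^TEA_t(b)b/\|b\|^2$ is bounded away from zero near $b=0$ by positive definiteness, and elsewhere by compactness and $ED(b)>0$. This gives C4(b).

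Finally, w.p.a.1,

$$\Omega\le\frac Cn\sum_t\Big[\sup_{\|b\|\le C\eta}\|g_t(b)-g_t\|^2+\|g_t\|^2\min\Big\{1,\frac{\|g_t\|^2}{nh_-^5}\Big\}\Big].$$

The expectation of the right side tends to zero by dominated convergence. So C4(c) holds, and C5 holds if $\kappa$ grows slowly enough.

(b) Letting $b\to0$ in the hypothesis gives $n\lambda I\preceq G\preceq CnI$ w.p.a.1, which is C3. Hence $\ell_t\le C/(n\lambda)$, and $\|b\|^2\le\eta^2/\lambda$ on $\mathcal B$. It follows that

$$\Omega\le C\eta^2/\lambda^2+Cn^{5a-1}/\lambda,$$

which is polynomially small. This gives C4(a), C4(c) and C5.

Since $\Delta_t$ is bounded, $D\ge c\sum_t\Delta_t^2$. If $\|b\|\le c'\sqrt\lambda$ for a small constant $c'$, then

$$\Big(\sum_t\Delta_t^2\Big)^{1/2}\ge\|b\|_G-C\sqrt n\,\|b\|^2\ge\|b\|_G/2.$$

Otherwise, $\sum_t\Delta_t^2\ge c'^2n\lambda^2\ge n\eta^2$. This proves C4(b).

(c) Here $\Omega_0=0$ and $\Omega\le n^{5a-1+o(1)}$. On $\mathcal B$, we have $\|b\|^2\le n^{-1/20}$ and $\Delta_t(b)^2\le\ell_tn\eta^2\le1$. Thus $\sum_t\min(\Delta_t^2,1)$ equals $\|b\|_G^2$ on $\mathcal B$. This sum is nondecreasing along rays from the origin, so it is at least $n\eta^2$ outside $\mathcal B$. Conditions C4 and C5 follow. ∎

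## REFERENCES

Armstrong, T.B. & Kolesár, M. (2018) A simple adjustment for bandwidth snooping. *Review of Economic Studies*, 85, 732–765.

Bolthausen, E. (1982) Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10, 672–688.

Boucheron, S., Lugosi, G. & Massart, P. (2013) *Concentration inequalities*. Oxford: Oxford University Press.

Deshpande, Y., Mackey, L., Syrgkanis, V. & Taddy, M. (2018) Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning*.

Dimitriadis, T., Patton, A.J. & Schmidt, P. (2019) Testing forecast rationality for measures of central tendency. *arXiv:1910.12545*.

Freedman, D.A. (1975) On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Hall, P. & Heyde, C.C. (1980) *Martingale limit theory and its application*. New York: Academic Press.

Kemp, G.C.R. & Santos Silva, J.M.C. (2012) Regression towards the mode. *Journal of Econometrics*, 170, 92–101.

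Kemp, G.C.R., Parente, P.M.D.C. & Santos Silva, J.M.C. (2020) Dynamic vector mode regression. *Journal of Business & Economic Statistics*, 38, 647–661.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. & Wainwright, M.J. (2021) Near-optimal inference in adaptive linear regression. *arXiv:2107.02266*.

Khardani, S. & Yao, A.F. (2017) Non-linear parametric mode regression. *Communications in Statistics – Theory and Methods*, 46, 3006–3024.

Lai, T.L. & Wei, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023) A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the 36th Conference on Learning Theory*.

Lee, M.J. (1989) Mode regression. *Journal of Econometrics*, 42, 337–349.

Russo, D. & Zou, J. (2020) How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 66, 302–323.

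Ullah, A., Wang, T. & Yao, W. (2022) Nonlinear modal regression for dependent data with application for predicting COVID-19. *Journal of the Royal Statistical Society: Series A*, 185, 1424–1453.

Wang, Q. & Phillips, P.C.B. (2009) Structural nonparametric cointegrating regression. *Econometrica*, 77, 1901–1948.

Wang, T. (2025) Parametric modal regression with autocorrelated error process. *Statistica Sinica*, 35, 457–478.

Yao, W. & Li, L. (2014) A new regression model: modal linear regression. *Scandinavian Journal of Statistics*, 41, 656–671.
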